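# A short proof of the $SC^1$ property of the generalized Fischer–Burmeister merit function

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen [J. Glob. Optim. 36, 565–580 (2006)] showed that, for integers $p\ge2$, the squared $p$-norm Fischer–Burmeister function is an $SC^1$ function with a globally Lipschitz gradient. Consequently, the induced merit function of a nonlinear complementarity problem is $SC^1$ when the problem data are $SC^1$. We give a short proof of this theorem for every real $p\ge2$. No derivative of the squared function is computed: both the Lipschitz bound and the semismoothness come from homogeneity and Euler's identity. We also give a brief convergence proof for the associated descent method when the problem mapping is continuously differentiable and strongly monotone.

**Keywords** Complementarity · Merit function · $SC^1$ function · Positive homogeneity · Descent method

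## 1 Introduction

Given a continuously differentiable mapping $F=(F_1,\dots,F_n)^T:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

A standard way to treat (1) is to minimize a merit function built from an NCP-function, that is, a function on $\mathbb R^2$ that vanishes exactly where $\min\{a,b\}=0$; see [6]. We consider

$$\phi_p(a,b):=(|a|^p+|b|^p)^{1/p}-(a+b),\qquad \psi_p:=\tfrac12\phi_p^2, \tag{2}$$

and the merit function

$$\Psi_p(x):=\sum_{i=1}^n\psi_p(x_i,F_i(x)). \tag{3}$$

The case $p=2$ is the Fischer–Burmeister function [8]. Other values of $p$ appear in [16] and are studied in [2, 4].

The main theorem of Chen [2, Lemma 3.1 and Prop. 3.2] states that, for integers $p\ge2$, the gradient $\nabla\psi_p$ is globally Lipschitz and semismooth, and that $\Psi_p$ is $SC^1$ whenever every $F_i$ is. The $SC^1$ property for $p=2$ goes back to Facchinei and Soares [7], and Hu, Huang and Chen [11] later treated a larger family. The proof in [2] starts from a previously established $C^1$ property and gradient formula. It computes the Hessian separately for even and odd $p$, estimates each entry, and expands the semismoothness remainder in order to apply a criterion of Sun and Sun [15].

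In Sect. 3 we remove all of these steps. We use only two facts about $\psi_p$, both visible in (2): it is homogeneous of degree two, and it is $C^2$ away from the origin. Euler's identity for the gradient then gives continuity at the origin, the Lipschitz estimate across the origin, and semismoothness at the origin. The argument for $\psi_p$ needs only multivariable calculus and the definitions. The passage to $\Psi_p$ uses the usual composition rule, as in [2].

The link between homogeneity and semismoothness is not new. A theorem of Qi and Tseng [14] on positively homogeneous functions is applied in [2] to $\phi_p$. Gfrerer and Kruger [10, Cor. 4.7] show that positively homogeneous mappings have the weaker semismooth\* property at the origin. Our contribution is to apply this idea to $\nabla\psi_p$ and to draw the entire theorem from it directly. Another route to semismoothness is the theorem of Bolte, Daniilidis and Lewis [1] on tame mappings, but it rests on o-minimal geometry and requires the Lipschitz property to be proved first. We use none of these results.

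Section 4, which is not needed for the main theorem, treats the descent method of [2] for strongly monotone $F$.

In what follows, $p\ge2$ is a real number unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_p$ for the $p$-norm, and $DG$ for the Jacobian of a mapping $G$. The partial derivatives of a function of $(a,b)$ are denoted by $\nabla_a$ and $\nabla_b$.

## 2 Preliminaries

Let $G:\mathbb R^m\to\mathbb R^l$ be locally Lipschitz. Its generalized Jacobian $\partial G(w)$ is the convex hull of all limits of $DG(w^j)$, where $w^j\to w$ and $G$ is differentiable at each $w^j$ [5]. We call $G$ *semismooth* at $w$ if all one-sided directional derivatives $G'(w;h)$ exist and

$$G(w+h)-G(w)-Vh=o(\|h\|)\qquad\text{as } h\to0,\quad V\in\partial G(w+h). \tag{4}$$

It is *strongly semismooth* at $w$ if, in addition, the remainder is $O(\|h\|^2)$. When no point is named, the property is meant at every point.

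If $G$ is $C^1$ on an open set, then $\partial G(w)=\{DG(w)\}$ at each point $w$ of that set. Moreover, $G$ is semismooth at $w$, because the remainder in (4) equals $\int_0^1[DG(w+sh)-DG(w+h)]h\,ds$ for small $h$.

**Definition 2.1** A $C^1$ function is an $SC^1$ *function* if its gradient is semismooth, and an $LC^1$ *function* if its gradient is locally Lipschitz.

The only result we quote from nonsmooth analysis is the following calculus rule. It is used only to pass from $\psi_p$ to $\Psi_p$.

**Lemma 2.1** ([12, 13]; see also [6, Sect. 7.4]) *A mapping is semismooth if and only if its components are. Compositions of semismooth mappings are semismooth, and hence so are sums and products of semismooth real-valued functions.*

## 3 The semismooth-related properties of the merit function

We first prove a lemma on homogeneous functions and then observe that $\psi_p$ satisfies its hypotheses.

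**Lemma 3.1** *Let $f:\mathbb R^m\to\mathbb R$ be $C^2$ on $\mathbb R^m\setminus\{0\}$, and suppose that $f(tw)=t^2f(w)$ for all $w\in\mathbb R^m$ and $t>0$. Then $f$ is an $SC^1$ function, and $\nabla f$ is globally Lipschitz with constant $L:=\max_{\|u\|=1}\|\nabla^2f(u)\|$.*

*Proof* Homogeneity gives $f(0)=0$ and $|f(w)|\le\|w\|^2\max_{\|u\|=1}|f(u)|$. So $G:=\nabla f$ exists at the origin too, with $G(0)=0$. Differentiating $f(tw)=t^2f(w)$ in $w$ gives $G(tw)=tG(w)$. Differentiating this in $w$, and separately in $t$ at $t=1$, gives

$$DG(tw)=DG(w),\qquad DG(w)\,w=G(w)\qquad(w\ne0,\ t>0). \tag{5}$$

The first identity shows that $\|DG(w)\|\le L$ for all $w\ne0$. The second, which is Euler's identity, then shows that $\|G(w)\|\le L\|w\|$.

If the segment $[w,z]$ avoids the origin, the mean value inequality yields $\|G(w)-G(z)\|\le L\|w-z\|$. If it contains the origin, then

$$\|G(w)-G(z)\|\le L\|w\|+L\|z\|=L\|w-z\|.$$

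Thus $G$ is globally Lipschitz, and in particular $f$ is $C^1$.

Away from the origin, $G$ is $C^1$ and hence semismooth. At the origin, $G'(0;h)=G(h)$ by homogeneity. For $h\ne0$, the only element of $\partial G(h)$ is $DG(h)$, and the remainder in (4) is

$$G(h)-G(0)-DG(h)h=0$$

by (5). So $G$ is semismooth at the origin as well. □

**Proposition 3.1** (Main theorem) *For every real $p\ge2$, the function $\psi_p$ is $SC^1$ and its gradient is globally Lipschitz. If every $F_i$ is $SC^1$ (respectively, $LC^1$), then $\Psi_p$ is $SC^1$ (respectively, $LC^1$).*

*Proof* By (2), $\psi_p(tw)=t^2\psi_p(w)$ for $t>0$. Since $p\ge2$, the function $|a|^p+|b|^p$ is $C^2$. It is positive off the origin, so its $p$th root, and therefore $\psi_p$, is $C^2$ there. Lemma 3.1 gives the first assertion.

By the chain rule, $\Psi_p$ is $C^1$ and

$$\nabla\Psi_p(x)=\sum_{i=1}^n\Big[\nabla_a\psi_p(x_i,F_i(x))\,e_i+\nabla_b\psi_p(x_i,F_i(x))\,\nabla F_i(x)\Big], \tag{6}$$

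where $e_i$ is the $i$th unit vector. The right-hand side is formed by sums, products and compositions from $\nabla\psi_p$, the gradients $\nabla F_i$, and $C^1$ mappings. These operations preserve semismoothness by Lemma 2.1, and they also preserve local Lipschitz continuity. □

This completes the proof of the main theorem. We add three remarks.

**Remark 3.1** The constant $L$ is optimal, since every Lipschitz constant of $\nabla f$ bounds $\|\nabla^2f(u)\|$. The restriction $p\ge2$ is also sharp. For $1<p<2$ and $a\downarrow0$, we have $\phi_p(a,-1)=2+O(a)$ and $\nabla_a\phi_p(a,-1)=a^{p-1}-1+O(a)$. Hence

$$\nabla_a\psi_p(a,-1)-\nabla_a\psi_p(0,-1)=2a^{p-1}+O(a),$$

so $\nabla\psi_p$ is not locally Lipschitz.

**Remark 3.2** If $p=2$ or $p\ge3$, which covers every integer $p\ge2$, then $\nabla\psi_p$ is strongly semismooth. Indeed, the second derivative of $s\mapsto|s|^p$ is then locally Lipschitz, and hence so is $\nabla^2\psi_p$ off the origin. The integral in Sect. 2 is therefore $O(\|h\|^2)$ at every nonzero point, while the remainder at the origin is zero.

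**Remark 3.3** The proof of Proposition 3.1 is unchanged if $|a|^p+|b|^p$ in (2) is replaced by $\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p$ with $0<\theta\le1$. This is the family of [11], for $p\ge2$.

## 4 A descent method

We now consider the derivative-free method of [2, Sect. 4], which follows Geiger and Kanzow [9], with stopping tolerance zero. Define the continuous mapping $d:\mathbb R^n\to\mathbb R^n$ by

$$d_i(x):=-\nabla_b\psi_p(x_i,F_i(x)).$$

**Algorithm 4.1** Fix $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$. For $k=0,1,\dots$, stop if $\Psi_p(x^k)=0$. Otherwise set $x^{k+1}:=x^k+\beta^{m_k}d(x^k)$, where $m_k$ is the least integer $m\ge0$ for which $x=x^k$ satisfies

$$\Psi_p(x+\beta^md(x))\le\Psi_p(x)-\sigma\beta^{2m}\|d(x)\|^2. \tag{7}$$

The convergence result [2, Prop. 4.1] assumes that $DF$ is Lipschitz on a level set. The usual cluster-point argument for Armijo rules makes this assumption unnecessary; compare the related method in [4]. We include the argument for completeness. The facts in the next lemma are known [3, 4], and the inequality in (a) is due to Tseng [16] when $p=2$.

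**Lemma 4.1** *Let $c:=2-2^{1/p}\in(0,1)$. The following hold at every $(a,b)\in\mathbb R^2$.*

(a) $|\phi_p(a,b)|\ge c\,|\min\{a,b\}|$, *and $\phi_p(a,b)=0$ if and only if $\min\{a,b\}=0$.*

(b) $\nabla_a\psi_p\cdot\nabla_b\psi_p\ge0$, *and $\nabla_b\psi_p=0$ only if $\phi_p=0$.*

*Proof* (a) By symmetry, assume $a\le b$. If $a<0$, then $\phi_p(a,b)\ge-a$ because $\|(a,b)\|_p\ge b$. If $a\ge0$, then $\|(a,b)\|_p\le\|(a,a)\|_p+(b-a)$, so $\phi_p(a,b)\le-ca$. Finally, $\phi_p(0,b)=0$ for $b\ge0$.

(b) At the origin, $\phi_p$ and $\nabla\psi_p$ vanish. Elsewhere $\nabla\psi_p=\phi_p\nabla\phi_p$, and

$$\nabla_b\phi_p(a,b)=\operatorname{sgn}(b)\big(|b|/\|(a,b)\|_p\big)^{p-1}-1\le0.$$

Equality holds only if $a=0<b$, in which case $\phi_p=0$. By symmetry, $\nabla_a\phi_p\le0$. □

**Proposition 4.1** *Let $p\ge2$, and let $F$ be $C^1$ and strongly monotone, that is, $\langle x-y,F(x)-F(y)\rangle\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$. Then (1) has a unique solution. Algorithm 4.1 is well defined, and it either stops at this solution or converges to it.*

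*Proof* By Lemma 4.1, the solutions of (1) are the zeros of $\Psi_p$, and $d(x)=0$ only at such points. Two solutions $x,y$ satisfy

$$\mu\|x-y\|^2\le-\langle x,F(y)\rangle-\langle y,F(x)\rangle\le0,$$

so there is at most one. From (6), Lemma 4.1(b) and strong monotonicity,

$$\langle\nabla\Psi_p(x),d(x)\rangle\le-\langle d(x),DF(x)d(x)\rangle\le-\mu\|d(x)\|^2.$$

Hence, whenever $d(x)\ne0$, inequality (7) holds strictly for all large $m$. So the algorithm is well defined. If it stops, it does so at the solution. Suppose it does not stop. Then $\Psi_p(x^k)$ decreases to a limit.

Put $r:=\min\{x,F(x)\}$, taken componentwise. Since $\langle x-r,F(x)-r\rangle=0$,

$$\mu\|x-r\|^2\le\langle x-r,F(x)-F(r)\rangle=\langle x-r,r-F(r)\rangle.$$

Therefore $\|x\|\le\|r\|+\|r-F(r)\|/\mu$. Lemma 4.1(a) gives $c^2\|r\|^2\le2\Psi_p(x)$, so $r$ is bounded along the iterates. As $F$ is continuous, $\{x^k\}$ is bounded.

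Let $x^*$ be the limit of a subsequence, and suppose that $d(x^*)\ne0$. Fix $m$ for which (7) is strict at $x^*$. By continuity, $m_k\le m$ for all large $k$ in the subsequence. Along it,

$$\Psi_p(x^k)-\Psi_p(x^{k+1})\ge\sigma\beta^{2m}\|d(x^k)\|^2\longrightarrow\sigma\beta^{2m}\|d(x^*)\|^2>0,$$

which contradicts the convergence of $\Psi_p(x^k)$. Thus every cluster point solves (1). Boundedness and uniqueness now imply that the whole sequence converges to the solution. □

## 5 Conclusions

For every real $p\ge2$, the Lipschitz continuity and semismoothness of $\nabla\psi_p$ follow from the two identities in (5). The formula for $\psi_p$ is needed only to see that it is homogeneous of degree two and $C^2$ off the origin. The same proof therefore applies to the square of any NCP-function that is positively homogeneous and $C^2$ off the origin.
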